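# Optimization of Smooth Functions from Passive Samples: Exact Local Minimax Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an unknown $\alpha$-Hölder function on $[0,1]^d$ from $n$ noisy values at uniformly random points. Wang, Balakrishnan and Singh proved a lower bound of order $(\log n/n)^{\alpha/(2\alpha+d)}$ for this problem, which holds even near a known reference function. We find the exact constant, for all $\alpha$ and $d$, when the reference function has interior minimizers and near-optimal sets of positive dimension. It is the Korostelev–Donoho constant of sup-norm estimation with two changes. The logarithm counts only near-optimal locations, and the Hölder constant $M$ becomes $\lambda M$. Here $\lambda=1$ for $\alpha\le1$, $1<\lambda<2^{\alpha-1}$ for $1<\alpha\le2$, and $\lambda=2$ for $\alpha>2$. We also determine how the constant falls when $n^\tau$ active queries are added. One algorithm attains all these constants, given only an upper bound on $\alpha$.

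## 1 Introduction

Let $f$ be an unknown function on $\mathcal X=[0,1]^d$ with Hölder exponent $\alpha$ and Hölder constant $M$. We observe
$$y_i=f(x_i)+w_i,\qquad w_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1),\tag{1}$$
and output a point $\hat x$. Its error is $\mathfrak L(\hat x;f)=f(\hat x)-f^*$, where $f^*=\min_{\mathcal X}f$.

When the $x_i$ are drawn uniformly at random, the usual method is to minimize an estimate $\hat f$ of the whole function. This gives $\mathfrak L\le2\|\hat f-f\|_\infty$ [1, Proposition 1]. The benchmark for the sup-norm error is the Korostelev–Donoho formula
$$\omega_\infty\,M^{\frac d{2\alpha+d}}\Big(\frac{2d}{2\alpha+d}\cdot\frac{\log n}{n}\Big)^{\frac\alpha{2\alpha+d}},\tag{2}$$
where $\omega_\infty$ is the value of an extremal problem recalled in Section 2. For $d=1$, this is the exact minimax risk of reconstruction [2, 3, 4].

Wang, Balakrishnan and Singh [1] showed that active queries give polynomially faster rates near a reference function whose $\epsilon$-level sets have volume $\epsilon^\beta$, with $\beta>0$. For passive samples they proved a lower bound of the same order as (2), with no dependence on $\beta$. Orders of magnitude leave three questions unanswered. Is the factor 2 needed? Do small level sets help a passive algorithm at all? How many active queries must be added before they make a difference? Our contributions are as follows.

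1. We prove matching upper and lower bounds, including the constant. Near a reference function whose near-optimal sets have dimension $s>0$, the passive error has a sharp threshold at
$$\omega_\infty\,(\lambda M)^{\frac d{2\alpha+d}}\Big(\frac{2s}{2\alpha+d}\cdot\frac{\log n}{n}\Big)^{\frac\alpha{2\alpha+d}}.$$
In the setting of [1], $s=d-\alpha\beta$.

2. We show that $\lambda=\lambda(\alpha,d)$ has three regimes. It equals $1$ exactly when $\alpha\le1$, equals $2$ exactly when $\alpha>2$, and lies strictly between otherwise. For $\alpha=2$ and $d=1$ we compute it in closed form.

3. We find the exact effect of $n^\tau$ additional active queries. They replace $s$ by $s-((2\alpha+d)\tau-2\alpha)_+$, as long as this is positive.

4. The upper bound is attained without knowledge of $\alpha$, $M$ or the reference function. All active queries are made in one batch.

### 1.1 Related Work

The closest result is Theorem 3 of [1], which gives the order of the passive error for sufficiently large $M$. Paquier, Tsybakov, Portier and Kalan [5] recently proved an upper bound of that order for local polynomial estimators, with an unspecified constant. They also state a lower bound of that order for active designs. We do not use it: for $\alpha\le1$ it conflicts with the logarithm-free rate that the bandit strategy of [6] gives on a grid. Akhavan, Gogolashvili and Tsybakov [7] obtained passive rates under strong convexity. We know of no earlier exact constant for the passive optimization error.

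Exact constants are known for neighboring problems. These include sup-norm estimation [2, 3, 4], estimation of the maximum *value* of a univariate signal [8], and sup-norm testing [9, 10]. Hiding one bump among many possible locations is the standard lower bound construction in this literature. For $\alpha>1$, a bump on a flat background does not give the exact constant in our problem, and the background must be optimized too.

We borrow several other tools. The passage from a modulus of continuity to a kernel follows Donoho and Liu [11] and Donoho [3]. Adapting to smoothness by comparing the outputs of many optimizers appears in [12] for active queries. Our last step is the Lepski-type rule of Goldenshluger and Nemirovski [13], and screening followed by retesting is the principle of distilled sensing [14].

## 2 Background and Notation

We write $|\cdot|$ for the Euclidean norm and for the operator norm of a multilinear form. Put
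$$k=\lceil\alpha\rceil-1,\qquad\theta=\alpha-k\in(0,1],\qquad\nu=\frac{\alpha}{2\alpha+d},\qquad Q=[-1,1]^d.$$
For a $C^k$ function on a convex domain, let
$$[g]=\sup_{x\ne y}\frac{|\nabla^kg(x)-\nabla^kg(y)|}{|x-y|^\theta}.$$
Let $\Sigma^\alpha(M)$ be the set of functions on $\mathcal X$ with $[f]\le M$. Exact constants depend on the normalization of the class. We use the seminorm, as in [2, 3], whereas [1] also includes derivatives of lower order.

Let $\mathcal P_p$ be the polynomials of degree at most $p$, and let $Tg\in\mathcal P_k$ be the Taylor polynomial of $g$ at $0$. Taylor's theorem and the equivalence of norms on $\mathcal P_k$ give, for $0\le j\le k$,
$$|\nabla^j(g-Tg)(u)|\le[g]\,|u|^{\alpha-j},\qquad|\nabla^jg(0)|\le C\big([g]+\|g\|_{L^2(Q)}\big).\tag{3}$$
Constants $C$ and $c$ do not depend on $n$ or on the unknown function. "With high probability" means with probability tending to one, uniformly over the functions considered.

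Two extremal problems on $\mathbb R^d$ govern the results:
$$\omega_\infty=\sup\{\psi(0):\ [\psi]\le1,\ \|\psi\|_2\le1\},$$
$$\omega=\sup\{\inf F-G(0):\ [F]\le1,\ [G]\le1,\ \|F-G\|_2\le1\}.\tag{4}$$
In (4), only the difference $F-G$ has to be square integrable.

By (3), the Arzelà–Ascoli theorem and Fatou's lemma, $\omega_\infty$ is finite and attained. The dilation $g\mapsto\rho^\alpha g(\cdot/\rho)$ preserves $[g]$ and multiplies $\|g\|_2$ by $\rho^{\alpha+d/2}$. Hence
$$g(0)\le\omega_\infty\,[g]^{1-2\nu}\,\|g\|_2^{2\nu},\tag{5}$$
and equality is possible for any prescribed positive values of $[g]$ and $\|g\|_2$. We define $\lambda$ by $\omega=\lambda^{1-2\nu}\omega_\infty$.

### 2.1 Passive and Mixed Query Models

**Definition 1.** An *$(n,m)$-algorithm* first receives $n$ observations from (1) at independent uniform points of $\mathcal X$. It then makes $m$ active queries, each of which may depend on everything seen so far, and outputs $\hat x$. It may be randomized.

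The case $m=0$ is the passive model of [1]. We let $m=m_n$ and assume that $\log(1+m)/\log n\to\tau$.

### 2.2 Local Minimax Constants

Following [1], we fix a reference function $f_0$ and measure the worst error over a shrinking neighborhood:
$$\mathcal F_n=\{f\in\Sigma^\alpha(M):\|f-f_0\|_\infty\le r_n\},\qquad r_n=n^{-\nu}\log n.$$
The algorithm may know $f_0$ in the lower bound, but not in the upper bound. Our proofs work for any radius $r_n=n^{-\nu+o(1)}$ whose ratio to $(\log n/n)^\nu$ tends to infinity.

## 3 Main Results

### 3.1 Assumptions

Let $L_f(\epsilon)=\{x:f(x)\le f^*+\epsilon\}$. Let $N(A,\rho)$ be the least number of balls of radius $\rho$ that cover $A$.

**(H1)** $[f_0]<M$, and every minimizer of $f_0$ lies in the open cube.

**(H2)** $\log N(L_{f_0}(\rho^\alpha),\rho)/\log(1/\rho)\to s>0$ as $\rho\to0$.

**Example 1.** Suppose $L_{f_0}(\epsilon)$ has volume of order $\epsilon^\beta$, with $\beta<d/\alpha$. Suppose also that the regularity condition (A2) of [1] holds, so that $N(L_{f_0}(\epsilon),\rho)\lesssim1+\epsilon^\beta\rho^{-d}$. Then $s=d-\alpha\beta$.

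**Example 2.** Let $d\ge2$ and $\alpha>2$, and let $x^\circ$ be the center of the cube. A small positive multiple of $(|x-x^\circ|^2-1/16)^2$ satisfies (H1) and (H2) with $s=d-1$. Its level sets are thin shells, which violate (A2).

Define $\kappa=(\tau-2\nu)_+$ and
$$\gamma=\frac{s}{2\alpha+d}-\kappa,\qquad\varepsilon_n=\omega\,M^{1-2\nu}\Big(\frac{2\gamma\log n}{n}\Big)^{\nu}.$$
We assume $\gamma>0$, which is automatic in the passive model.

### 3.2 Upper Bound

**Theorem 1.** *For every integer $\bar k\ge0$ there is an $(n,m)$-algorithm, depending only on $n,m,d,\bar k$, with the following property. For all $0<\alpha\le\bar k+1$, all $M>0$, all $f_0$ satisfying (H1) and (H2) with $\gamma>0$, and all $\delta>0$,*
$$\sup_{f\in\mathcal F_n}\Pr_f\big[\mathfrak L(\hat x;f)>(1+\delta)\varepsilon_n\big]\to0.$$

**Remark 1.** The proof uses only that the upper limit in (H2) is at most $s$. If that limit is zero, the passive error is therefore $o((\log n/n)^\nu)$ in probability. With $s=d$, the proof applies uniformly to all $f\in\Sigma^\alpha(M)$ that have a minimizer in a fixed compact subset of the open cube.

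### 3.3 Lower Bound

**Theorem 2.** *Suppose (H1) and (H2) hold with $\gamma>0$. For every $\delta\in(0,1)$,*
$$\inf_{\hat x}\ \sup_{f\in\mathcal F_n}\Pr_f\big[\mathfrak L(\hat x;f)\ge(1-\delta)\varepsilon_n\big]\to1,$$
*where the infimum is over all $(n,m)$-algorithms, including those that know $\alpha$, $M$ and $f_0$.*

**Remark 2.** In Example 1, level set growth multiplies the passive error by exactly $(1-\alpha\beta/d)^\nu$.

**Remark 3.** Active queries have no first-order effect when $\tau\le2\nu$. Beyond that point $\gamma$ decreases linearly, and it reaches zero at $\tau=(2\alpha+s)/(2\alpha+d)$. In Example 1, this is where the active rate $m^{-\alpha/(2\alpha+s)}$ of [1] overtakes the passive rate.

### 3.4 The Value of the Constant

**Theorem 3.** *In every dimension $d$:*

1. *If $\alpha\le1$, then $\lambda=1$. With $v_d$ the volume of the unit ball,*
$$\omega=\Big(\frac{(d+\alpha)(d+2\alpha)}{2\alpha^2v_d}\Big)^{\nu}.$$
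2. *If $1<\alpha\le2$, then $1<\lambda<2^{\alpha-1}$.*
3. *If $\alpha>2$, then $\lambda=2$.*

The regimes have a simple explanation. Minimizing a smoothed function incurs bias twice: smoothing raises the true minimum, and it can make a high point look low. For $\alpha\le1$, such a high point has low points nearby, and a few fresh observations locate them. For $\alpha>2$, adding a quadratic costs nothing in the seminorm. Each misleading point can then be placed at the bottom of its own narrow well, with nothing better nearby.

**Remark 4.** For $s=d$ and $m=0$, the ratio of $\varepsilon_n$ to (2) is $\lambda^{d/(2\alpha+d)}$. This is always less than 2, but it tends to 2 as $d\to\infty$ when $\alpha>2$. Compared with the guarantee given by twice (2), the optimal sample size is smaller by the factor $4(2/\lambda)^{d/\alpha}$.

**Proposition 1.** *Let $\alpha=2$ and $d=1$. Put $\xi=\sqrt{(\sqrt{33}-1)/24}$ and*
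$$\Phi(\zeta)=\Big(\tfrac2{15}+\tfrac23\zeta+\zeta^2+\tfrac25\zeta^3\Big)\Big(\tfrac12+\zeta\Big)^{-5/2}.$$
*Then $\omega=(2\Phi(\xi/2))^{-2/5}$ and $\lambda=(\Phi(\xi)/\Phi(\xi/2))^2\approx1.02$.*

Proposition 1 is proved in the Appendix.

## 4 Our Algorithm

The algorithm builds a shortlist using many kernels and bandwidths, and then chooses from it using held-out data. Choosing among $(\log n)^{O(1)}$ points is easier than searching the cube, so a vanishing fraction of the sample suffices for this step.

Let $t=\lceil\log\log n\rceil$ and $\mathcal X_n=[3/\log n,\,1-3/\log n]^d$. Hold out $n'=\lceil n/t\rceil$ passive observations, and call the rest the main sample. Throughout, $n$ is large.

### 4.1 Local Polynomial Regression

For a center $z$ and a bandwidth $H$, write $f_z(u)=f(z+Hu)$. The local fit of degree $p$ is a polynomial $\hat P_z\in\mathcal P_p$ minimizing
$$\sum_{x_i\in z+HQ}\big(y_i-P((x_i-z)/H)\big)^2.$$
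Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(Q)$, and let $\Pi$ be the orthogonal projection onto $\mathcal P_p$.

**Lemma 1.** *Fix $p\ge k$. Let $f\in\Sigma^\alpha(M)$ and $z+HQ\subseteq\mathcal X$. Suppose the fit uses $n_1$ passive observations, with $n_1H^d\ge\log^2n$. Outside an event on the design of probability $O(e^{-c\log^{3/2}n})$,*
$$\hat P_z=\Pi f_z+e_z+Z_z,\qquad\|e_z\|=o(H^\alpha).$$
*Given the design, $Z_z$ is a centered Gaussian element of $\mathcal P_p$ with covariance at most $(1+o(1))(n_1H^d)^{-1}I$. The $o(\cdot)$ terms are uniform in $f,z,H,n_1$.*

### 4.2 The Shortlist

Enumerate the polynomials with rational coefficients as $K_1,K_2,\dots$. Consider all triples
$$K\in\{K_1,\dots,K_t\},\qquad H\in\{e^{-j/t}:j\in\mathbb N\}\cap[1/n,\,1/\log n],\qquad\ell\in\{1,2,4,\dots\}\cap[1,n].$$
There are $J=O(t^2\log^2n)$ of them. For each triple, do the following.

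1. Divide $\mathcal X_n$ into congruent cubic cells with side between $H/(2t)$ and $H/t$. At each cell center $z$, fit $\hat P_z$ of degree $\max(\deg K,\bar k)$ on the main sample.
2. For $x$ in the closed cell of $z$, set
$$S_z(x)=\int_QK(u)\,\hat P_z\Big(u+\frac{x-z}H\Big)\,du.$$
The *score* of the cell is the minimum of $S_z$, and its *representative* is a minimizer.
3. Select the $\ell$ cells of lowest score, or all cells if there are fewer. Let $\mathcal C$ consist of the points $\tilde x+Hv/t$, where $\tilde x$ is a selected representative and $v\in\{-t,\dots,t\}^d$.
4. If $\ell=1$, put all of $\mathcal C$ on the shortlist. Otherwise, query each point of $\mathcal C$ exactly $\lfloor m/(J|\mathcal C|)\rfloor$ times, and shortlist the point with the lowest average. Skip this if the number of queries is zero.

This uses at most $m$ active queries. The shortlist has $(\log n)^{O(1)}$ points and is independent of the held-out sample.

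### 4.3 Validation

For each shortlisted $x$, consider the dyadic bandwidths $b\le1/\log n$ with $n'b^d\ge\log^2n$. For each such $b$, fit a polynomial of degree $\bar k$ at $x$ on the held-out sample. Let $I_b(x)$ be the interval centered at its value at $0$, with half-length $t(n'b^d)^{-1/2}$.

Take the largest $b'$ for which $\bigcap_{b\le b'}I_b(x)$ is nonempty, and let $\check f(x)$ be the midpoint of this intersection. The algorithm outputs the shortlisted point with the smallest value of $\check f$.

## 5 Proofs of Main Theorems

Define $h=h_n$ by
$$nM^2h^{2\alpha+d}=2\gamma\log n.\tag{6}$$
Then $h=n^{-1/(2\alpha+d)+o(1)}$ and $\varepsilon_n=\omega Mh^\alpha$. The proofs of Theorems 1 and 2 use part 3 of Theorem 3, whose proof is independent of them.

### 5.1 Proof of Lemma 1

Least squares reproduces $Tf_z$, so it suffices to treat $r=f_z-Tf_z$. By (3), $|r|\le CH^\alpha$ on $Q$. Let $(\phi_a)$ be an orthonormal basis of $\mathcal P_p$, and put $u_i=(x_i-z)/H$. The quantities
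$$\frac1{n_1H^d}\sum_{u_i\in Q}\phi_a(u_i)\phi_b(u_i)\qquad\text{and}\qquad\frac1{n_1H^d}\sum_{u_i\in Q}\phi_a(u_i)\frac{r(u_i)}{H^\alpha}$$
have means $\mathbb 1[a=b]$ and $\langle\phi_a,r\rangle/H^\alpha$. The contribution of one observation to either sum is bounded and has variance $O(H^d)$. By Bernstein's inequality, all these quantities are within $(\log n)^{-1/4}$ of their means, except with probability $O(e^{-c\log^{3/2}n})$. Substituting into the normal equations gives both assertions. ∎

### 5.2 Proof of Theorem 1

The main lemma converts (4) into a kernel. Let $\mathcal U=Q$ if $\alpha\le2$, and $\mathcal U=\{0\}$ if $\alpha>2$.

**Lemma 2.** *For every $\eta>0$ there are $R\ge1$ and a polynomial $K$ with rational coefficients such that $\langle K,P\rangle=P(0)$ for all $P\in\mathcal P_k$, and*
$$\min_{\mathcal U}F-G(0)\le\langle K,F-G\rangle-\sigma\|K\|+R^{-\alpha}(\omega+\eta)\tag{7}$$
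*for all $F,G$ on $Q$ with $[F],[G]\le1$. Here $\sigma=R^{-\alpha-d/2}$.*

We first deduce the theorem. Fix $\eta>0$, and take $R$ and $K$ from the lemma. For large $n$, the algorithm tries this $K$ with a bandwidth $H=(1+o(1))Rh$. Let $\ell$ be the smallest element of $\{1,2,4,\dots\}$ that is at least $n^{\kappa-\eta\gamma/2}$. We analyze this triple.

Let $f\in\mathcal F_n$, and let $x^*$ minimize $f$. Then $x^*\in L_{f_0}(2r_n)$, so $x^*\in\mathcal X_n$ by (H1). Let $z^*$ be the center of its cell.

**Step 1: the scores.** There are polynomially many cells, and $\log n/(nH^d)=O(H^{2\alpha})$. So with high probability Lemma 1 holds at every center, and $\max_z\|Z_z\|\le CH^\alpha$.

Let $x$ lie in the cell of $z$, and put $v=(x-z)/H$, so that $|v|\le\sqrt d/t$. The polynomial $\hat P_z-Tf_z$ has norm $O(H^\alpha)$, so shifting its argument by $v$ changes it by $o(H^\alpha)$ on $Q$. By (3) and the Hölder condition, the same is true of $f_z-Tf_z$. Since $\Pi K=K$, we obtain
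$$S_z(x)=\langle K,f_x\rangle+\langle K,Z_z\rangle+o(H^\alpha),\tag{8}$$
uniformly in $z$ and $x$. As $K$ reproduces $\mathcal P_k$, it follows that $|S_z(x)-f(x)|\le CH^\alpha$.

At the single center $z^*$, the noise has standard deviation $O(H^\alpha/\sqrt{\log n})$. Hence, with high probability,
$$\langle K,Z_{z^*}\rangle=o(H^\alpha).\tag{9}$$

**Step 2: a selected cell with moderate noise.** Call a cell *relevant* if it meets $L_{f_0}(3r_n)$. A cell with score at most $S_{z^*}(x^*)$ has its representative in $L_f(CH^\alpha)$, so it is relevant.

Apply (H2) with $\rho=(3r_n)^{1/\alpha}$. A ball of radius $\rho$ meets $n^{o(1)}$ cells, so there are at most $n^{\gamma+\kappa+o(1)}$ relevant cells.

Call a relevant cell *bad* if
$$\langle K,Z_z\rangle<-(1+\eta)\sigma\|K\|MH^\alpha.$$
By (6), $\sigma MH^\alpha\sqrt{nH^d}=(1+o(1))\sqrt{2\gamma\log n}$. The main sample has size $(1-o(1))n$. So, given a design on which Lemma 1 holds, each relevant cell is bad with probability at most $n^{-(1+\eta)\gamma}$. The expected number of bad cells is at most $n^{\kappa-\eta\gamma+o(1)}=o(\ell)$. With high probability there are fewer than $\ell$ of them.

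The cell of $z^*$ is not bad, by (9). If it is not selected, then all $\ell$ selected cells have score at most $S_{z^*}(x^*)$, and one of them is not bad. In either case, some selected relevant cell is not bad and has score at most $S_{z^*}(x^*)$. By (8) and (9), its representative $\tilde x$ satisfies
$$\langle K,f_{\tilde x}-f_{x^*}\rangle\le\big((1+\eta)\sigma\|K\|+o(1)\big)MH^\alpha.$$

**Step 3: a good point on the shortlist.** Taking $F=G=0$ in (7) gives $\sigma\|K\|\le R^{-\alpha}(\omega+\eta)$. Now apply (7) to $F=f_{\tilde x}/(MH^\alpha)$ and $G=f_{x^*}/(MH^\alpha)$. We find $x'\in\tilde x+H\mathcal U$ with
$$f(x')-f^*\le\big((1+\eta)(\omega+\eta)+o(1)\big)Mh^\alpha.\tag{10}$$

If $\alpha>2$, then $x'=\tilde x\in\mathcal C$. If $\alpha\le2$, some $x''\in\mathcal C$ lies within $\sqrt d\,H/t$ of $x'$, and we claim that $f(x'')\le f(x')+o(H^\alpha)$. For $\alpha\le1$ this is the Hölder condition. For $1<\alpha\le2$, a step of length $H$ from $x'$ against the gradient stays in $\mathcal X$, so
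$$f^*\le f(x')-H|\nabla f(x')|+MH^\alpha.$$
Thus $|\nabla f(x')|\le CH^{\alpha-1}$, and the claim follows from (3).

So $\mathcal C$ contains a point satisfying (10). If $\ell=1$, this point is shortlisted. If $\ell>1$, then $\kappa>0$, and each point of $\mathcal C$ receives at least $n^{2\nu+\eta\gamma/2-o(1)}$ queries. With high probability all the averages are accurate to $o(h^\alpha)$, and the shortlisted point again satisfies (10).

**Step 4: validation.** Condition on the shortlist. Let $b^*$ be the largest dyadic number not exceeding $n^{-1/(2\alpha+d)}$. For $b\le b^*$, Lemma 1 shows that the center of $I_b(x)$ has bias at most $Cb^\alpha\le C(n'b^d)^{-1/2}$. Its standard deviation is at most $C(n'b^d)^{-1/2}$. Hence $f(x)\notin I_b(x)$ has probability $O(e^{-ct^2})$.

There are only $e^{O(t)}$ pairs $(x,b)$, so with high probability all these intervals contain $f(x)$. Then $f(x)$ and $\check f(x)$ both lie in $I_{b^*}(x)$, whose length is $O(t^{3/2}n^{-\nu})=o(h^\alpha)$. The output therefore satisfies (10). Since $\eta$ is arbitrary, the theorem follows. ∎

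#### 5.2.1 Proof of Lemma 2

For $e\in L^2(Q)$, define
$$V_R(e)=\sup\Big\{\min_{\mathcal U}F-G(0):\ [F],[G]\le1,\ \|F-G-e\|\le\sigma\Big\}.$$
We first show that $\limsup_{R\to\infty}R^\alpha V_R(0)\le\omega$. Dilating nearly optimal pairs gives functions $F_R,G_R$ on $RQ$, with seminorms at most 1 and $\|F_R-G_R\|_{L^2(RQ)}\le1$. By (3), the derivatives of $F_R-G_R$ at $0$ are bounded up to order $k$.

If $\alpha>2$, every subsequence of $F_R-G_R$ has a locally uniform limit point $\Psi$, with $[\Psi]\le2$ and $\|\Psi\|_2\le1$. By (5) and part 3 of Theorem 3, $\Psi(0)\le\omega$.

If $\alpha\le2$, replace both functions by their even parts, which does not lower the objective. Subtract a constant so that $G_R(0)=0$. The values at $0$ are now bounded, and the gradients there vanish when $k=1$. So every subsequence of $(F_R,G_R)$ has a locally uniform limit point $(F,G)$, which is feasible in (4). Along the convergent subsequence, $\limsup\min_{RQ}F_R\le\inf F\le\omega$. This proves the claim.

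Fix $R$ with $V_R(0)\le R^{-\alpha}(\omega+\eta/2)$. The function $V_R$ is concave. For $\|e\|\le\sigma$ we have $0\le V_R(e)\le2V_R(0)$, by taking $F=G=0$ and by halving a feasible pair, respectively. Hence $V_R$ has a supergradient $K_0\in L^2(Q)$ at $0$.

For any $F,G$ with seminorms at most 1 and any $g$ with $\|g\|\le\sigma$,
$$\min_{\mathcal U}F-G(0)\le V_R(F-G-g)\le V_R(0)+\langle K_0,F-G-g\rangle.$$
Minimizing over $g$ gives (7) for $K_0$, with $\eta/2$ in place of $\eta$. Taking $F=0$ and $G$ an arbitrary multiple of $P\in\mathcal P_k$ forces $\langle K_0,P\rangle=P(0)$.

Finally, expand $K_0$ in products of Legendre polynomials. The last identity determines the terms of total degree at most $k$, and their coefficients are rational. Keep these terms, truncate the rest, and round the remaining coefficients to rationals. This gives $K$ arbitrarily close to $K_0$, with $K-K_0\perp\mathcal P_k$. By (3), the right side of (7) changes by at most $C\|K-K_0\|$. ∎

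### 5.3 Proof of Theorem 2

We must insert many copies of a nearly extremal pair into $f_0$, with almost no increase in the seminorm. A cutoff that varies on a logarithmic scale does this.

**Lemma 3 (gluing).** *For every $\eta>0$ there are $\Lambda>1$ and a smooth $\chi:\mathbb R^d\to[0,1]$, equal to 1 for $|u|\le1$ and to 0 for $|u|\ge\Lambda$, with the following property. Let $g_0,g_1$ be defined on a convex domain containing $0$, with $[g_0],[g_1]\le a\le1$. Suppose $|\nabla^j(g_1-g_0)(0)|\le R^{\alpha-j}$ for $0\le j\le k$. Then*
$$g=g_0+\chi(\cdot/R)\,(g_1-g_0)$$
*satisfies $[g]\le a+\eta$, and $|\nabla^j(g-g_0)|\le C_\eta R^{\alpha-j}$ everywhere for $0\le j\le k$.*

Choose $a<1$ with $[f_0]\le aM$ and $a\ge1-\delta/2$. Put $\eta=(1-a)/3$.

**Step 1: the centers.** Let $B$ be a large constant, fixed in Step 3. A maximal $Bh$-separated subset of $L_{f_0}(h^\alpha)$ has $n^{\gamma+\kappa+o(1)}$ points, by (H2). Replace each such point $x'$ by a minimizer $z$ of
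$$x\mapsto f_0(x)+h^{\alpha-1}|x-x'|.$$
Then $|z-x'|\le h$, $z\in L_{f_0}(h^\alpha)$, and $f_0(x)\ge f_0(z)-h^{\alpha-1}|x-z|$ for all $x$. Call the resulting set $\mathcal Z$. By (H1), it stays a fixed distance from the boundary for large $n$.

On the domain $(\mathcal X-z)/h$, define
$$g_z(u)=\frac{f_0(z+hu)-f_0^*}{Mh^\alpha}.$$
These functions satisfy
$$g_z\ge0,\qquad[g_z]\le a,\qquad g_z(0)\le1/M,\qquad g_z(u)\ge g_z(0)-|u|/M.\tag{11}$$

**Step 2: a pair at each center.** We construct $F_z,G_z$ on the same domain such that:

- (i) $[F_z],[G_z]\le a+\eta$ and $\|F_z-G_z\|_2\le a$;
- (ii) $F_z\ge0$ and $G_z(0)\le-(1-\delta)\omega$;
- (iii) the derivatives of $F_z-g_z$ and $G_z-g_z$ at $0$, of orders $0,\dots,k$, are bounded independently of $z$, $n$ and $B$.

Suppose $\alpha\le2$. Take a feasible pair in (4) with $\inf F=0$ and $G(0)\le-(1-\delta/2)\omega$. Set $F_z=aF$ and $G_z=aG$. Properties (i) and (ii) are immediate. Property (iii) follows from (11), which gives $|\nabla g_z(0)|\le1/M$ when $k=1$.

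Suppose $\alpha>2$. By (5) and part 3 of Theorem 3, there is $\Psi$ with $[\Psi]\le2$, $\|\Psi\|_2\le1$ and $\Psi(0)=\omega$. Apply Lemma 3 with $g_0=g_z$ and $g_1=Tg_z\pm a\Psi/2$, and call the results $g_\pm$. The derivatives of $g_1-g_0$ at $0$ are those of $\pm a\Psi/2$, so one radius $R$ serves for all $z$ and $n$. We have $g_+-g_-=a\chi(\cdot/R)\Psi$.

The gradient of $g_+-g_z$ is bounded, so (11) gives $g_+(u)\ge g_+(0)-C|u|$. Choose a constant $A$ such that $C|u|\le A|u|^2+\delta\omega/2$ for all $u$. Put
$$P(u)=A|u|^2-g_+(0)+\delta\omega/2,\qquad F_z=g_++P,\qquad G_z=g_-+P.$$
Since $k\ge2$, we have $[P]=0$, which gives (i). Also $F_z\ge0$ and $G_z(0)=-a\omega+\delta\omega/2$, which gives (ii). The coefficients of $P$ are bounded, which gives (iii).

**Step 3: the hypotheses.** By (iii), Lemma 3 lets us glue each of $F_z$ and $G_z$ into $g_z$, using one constant radius $R'$. The results $\tilde F_z$ and $\tilde G_z$ have seminorm at most $a+2\eta$. Moreover $\tilde F_z\ge0$, because it is a pointwise convex combination of $F_z$ and $g_z$.

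Let $W_z$ be the ball of radius $\Lambda R'h$ around $z$. These balls are disjoint for large $B$. Define
$$\bar f(x)=f_0^*+Mh^\alpha\tilde F_z\big((x-z)/h\big)\quad\text{on each }W_z,\qquad\bar f=f_0\quad\text{elsewhere}.$$
Define $f^z$ in the same way, but with $\tilde G_z$ on the single ball $W_z$. Then $\|f^z-f_0\|_\infty\le Ch^\alpha\le r_n$.

If two points do not lie in two different balls, the Hölder quotient of $f^z$ between them is at most $(a+2\eta)M$. If they do, we use $|\nabla^k(f^z-f_0)|\le Ch^\theta$ to bound the quotient by
$$aM+C(B-2-2\Lambda R')^{-\theta}.$$
Fix $B$ so that this is at most $M$. Then $f^z\in\mathcal F_n$.

Outside $W_z$ we have $f^z=\bar f\ge f_0^*$, whereas $f^z(z)\le f_0^*-(1-\delta)\varepsilon_n$. Therefore
$$\hat x\notin W_z\quad\Longrightarrow\quad\mathfrak L(\hat x;f^z)\ge(1-\delta)\varepsilon_n.\tag{12}$$
The difference $\Delta_z=f^z-\bar f$ is supported on $W_z$. By (i) and (6),
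$$\|\Delta_z\|_\infty\le Ch^\alpha,\qquad n\|\Delta_z\|_2^2\le2a^2\gamma\log n.\tag{13}$$

**Step 4: change of measure.** Fix an algorithm, and let $q=\lceil h^{-2\alpha}\rceil=n^{2\nu+o(1)}$. Let $E_z$ be the event that $\hat x\in W_z$ or that at least $q$ active queries fall in $W_z$. On every run,
$$\sum_z\mathbb 1[E_z]\le1+m/q=n^{\kappa+o(1)}.\tag{14}$$

Stop the algorithm at its $q$-th active query in $W_z$, or after its output if there is no such query. The event $E_z$ is determined at this time. Under $f^z$, the stopped log-likelihood ratio against $\bar f$ is
$$\mathcal L_z=\sum_i\Big(\Delta_z(x_i)w_i+\tfrac12\Delta_z(x_i)^2\Big).$$

By (13), the sum of the passive terms has mean at most $a^2\gamma\log n$ and variance $O(\log n)$. At most $q$ active terms are nonzero. Their drift, and the variance of their martingale part, are both $O(qh^{2\alpha})=O(1)$. Chebyshev's inequality gives $\Pr_{f^z}[\mathcal L_z>a\gamma\log n]=O(1/\log n)$. Hence
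$$\Pr_{f^z}[E_z]\le O(1/\log n)+n^{a\gamma}\Pr_{\bar f}[E_z].$$
Averaging over $z$ and using (14),
$$\frac1{|\mathcal Z|}\sum_z\Pr_{f^z}[\hat x\in W_z]\le O(1/\log n)+n^{-(1-a)\gamma+o(1)}\to0.$$
The bound does not depend on the algorithm. Together with (12), it proves the theorem. ∎

#### 5.3.1 Proof of Lemma 3

By dilation, assume $R=1$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. For $\zeta\in(0,1)$, set $\chi(u)=\phi(\zeta\log|u|)$ and $\Lambda=e^{1/\zeta}$. Write $\bar u=\max(1,|u|)$ and $\Delta=g_1-g_0$. By the chain rule and (3),
$$|\nabla^j\chi(u)|\le C\zeta\,\bar u^{-j}\quad(1\le j\le k+1),\qquad|\nabla^j\Delta(u)|\le C\,\bar u^{\alpha-j}\quad(0\le j\le k),$$
where $C$ depends only on $\alpha$ and $d$. These bounds give the second assertion.

By Leibniz's rule,
$$\nabla^kg=\chi\nabla^kg_1+(1-\chi)\nabla^kg_0+E,$$
where $E$ collects the terms in which $\chi$ is differentiated. These involve derivatives of $\Delta$ of order at most $k-1$. So $E$ is $C^1$, and $|\nabla E(u)|\le C\zeta|u|^{\theta-1}$. Integrating along a segment gives $|E(x)-E(y)|\le C\zeta|x-y|^\theta$.

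For $|y|\le|x|$, the increment of the other two terms is at most
$$a|x-y|^\theta+|\chi(x)-\chi(y)|\,|\nabla^k\Delta(y)|.$$
Since $\log(1+v)\le v^\theta/\theta$ for $v\ge0$, the last product is at most
$$C\zeta\,\bar y^{\,\theta}\log(\bar x/\bar y)\le C\zeta(\bar x-\bar y)^\theta\le C\zeta|x-y|^\theta.$$
Thus $[g]\le a+C\zeta$, and it remains to take $\zeta$ small. ∎

### 5.4 Proof of Theorem 3

Let $\psi$ attain $\omega_\infty$. We may take it even, and $\|\psi\|_2=1$ by (5). The pair $F=0$, $G=-\psi$ shows that $\lambda\ge1$. Since $\inf F-G(0)\le(F-G)(0)$ and $[F-G]\le2$, inequality (5) shows that $\lambda\le2$.

**Part 1.** If a feasible pair has value $v>0$, then $F-G\ge v-|u|^\alpha$. So $\|(v-|u|^\alpha)_+\|_2\le1$. This function has seminorm at most 1, so $v\le\omega_\infty$. It follows that $\omega=\omega_\infty$ is the value of $v$ for which this norm equals 1. The formula follows from
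$$\int(v-|u|^\alpha)_+^2\,du=\frac{2\alpha^2v_d}{(d+\alpha)(d+2\alpha)}\,v^{2+d/\alpha}.$$

**Part 3.** Take $\Psi$ with $[\Psi]\le2$, $\|\Psi\|_2\le1$ and $\Psi(0)=2^{1-2\nu}\omega_\infty$. Its gradient is bounded, by (3) applied at every point. For $A>0$, the pair
$$F=\Psi/2+A|u|^2,\qquad G=-\Psi/2+A|u|^2$$
is feasible because $k\ge2$. Its value is at least $\Psi(0)-C/A$. Let $A\to\infty$.

**Part 2.** Here $\theta=\alpha-1$. We use the inequality
$$\big||x|^{\theta-1}x-|y|^{\theta-1}y\big|\le2^{1-\theta}|x-y|^\theta.\tag{15}$$
To check it, fix $|x|$ and $|y|$. The square of the left side is affine in the cosine of the angle between $x$ and $y$, and the square of the right side is concave in it. So it suffices to treat collinear vectors, where (15) follows from the subadditivity and concavity of $v\mapsto v^\theta$.

Put $c_\alpha=2^{\alpha-2}/\alpha$. By (15), $[c_\alpha|u|^\alpha]\le1$. If $g$ is even and $[g]\le1$, then $2|\nabla g(u)|=|\nabla g(u)-\nabla g(-u)|\le|2u|^\theta$. Hence
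$$|g(u)-g(0)|\le c_\alpha|u|^\alpha.\tag{16}$$

*The upper bound.* Symmetrizing pairs in (4) and applying (16) to $G$ shows that $\Gamma=(\omega-c_\alpha|u|^\alpha)_+$ has $\|\Gamma\|_2\le1$. Let $\rho$ be the radius of its support. Let $b$ be the radial function that vanishes for $|u|\ge\rho$ and has radial derivative
$$b'(v)=-2^{2\alpha-3}\min(v,\rho-v)^\theta,\qquad0\le v\le\rho.$$
Then $b(0)=c_\alpha\rho^\alpha=\omega$. The field $X(u)=\min(|u|,(\rho-|u|)_+)\,u/|u|$ is 1-Lipschitz, and $\nabla b=-2^{2\alpha-3}|X|^{\theta-1}X$. So (15) gives $[b]\le2^{\alpha-1}$.

On $(0,\rho)$, the ratio $b'/\Gamma'$ is nonincreasing and starts at $2^{\alpha-1}>1$. The two functions agree at both ends, so $0\le b<\Gamma$ in between. Thus $\|b\|_2<1$. Now (5) gives $\omega<(2^{\alpha-1})^{1-2\nu}\omega_\infty$, that is, $\lambda<2^{\alpha-1}$.

*The lower bound.* We claim that $\psi$ takes a negative value. Suppose instead that $\psi\ge0$, and put $\psi_1=\psi(0)-c_\alpha|u|^\alpha$. By (16), $\psi\ge(\psi_1)_+$. These two functions differ, because $(\psi_1)_+$ is not $C^1$. So $\psi(\psi-\psi_1)$ is nonnegative, and its integral $I$ over some ball $|u|\le R$ is positive.

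Take $\chi$ from Lemma 3 with $\eta<2\alpha I/d$. For $v\in(0,1]$, set
$$\psi^{(v)}=\psi-v\,\chi(\cdot/R)\,(\psi-\psi_1).$$
The lemma gives $[\psi^{(1)}]\le1+\eta$, so $[\psi^{(v)}]\le1+v\eta$ by convexity. Also $\psi^{(v)}(0)=\omega_\infty$ and $\|\psi^{(v)}\|_2^2\le1-2vI+O(v^2)$. Then (5) requires
$$(1+v\eta)^d\big(1-2vI+O(v^2)\big)^\alpha\ge1,$$
which fails for small $v$. This proves the claim.

Let $F\ge0$ be a small nonzero smooth bump supported in $\{\psi<0\}$, and let $G=-\psi$. Then $\inf F-G(0)=\omega_\infty$, while $\|F-G\|_2<1$. Dilating the pair gives $\omega>\omega_\infty$. ∎

## 6 Conclusion

The passive optimization error is determined to first order by the extremal problem (4) and the dimension of the near-optimal sets. This shows exactly how far the reduction to sup-norm estimation in [1] can be improved, and how much level set growth and a limited number of active queries contribute.

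Several cases remain open. We have not treated minimizers on the boundary, where only part of each window is observed, or neighborhoods whose radius is a fixed multiple of $\varepsilon_n$. For $1<\alpha\le2$, we know a closed form for $\lambda$ only in the case of Proposition 1.

## Appendix: Proof of Proposition 1

We use the classical solution of Fuller's problem [15]. The minimizer $Y$ of $\int_0^\infty Y^2$, subject to $|Y''|\le1$, $Y(0)=\xi$ and $Y'(0)=-1$, has compact support. Its second derivative equals $+1,-1,+1,\dots$ on consecutive intervals of geometrically decreasing length. The adjoint function $p(v)=\int_v^\infty(u-v)Y(u)\,du$ satisfies $p(0)=0$ and $Y''=-\operatorname{sign}p$ almost everywhere.

The function $\frac12Y^2-p'Y'-|p|$ has derivative zero and compact support, so it vanishes. Evaluating it at $0$ gives $\int Y=-p'(0)=\xi^2/2$. Integration by parts gives
$$\int p'Y'=\int|p|,\qquad\int Y^2=\frac{\xi^3}2-\int|p|.$$
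Integrating the vanishing function gives $\int|p|=\frac14\int Y^2$. Hence $\int Y^2=2\xi^3/5$.

For $j\in\{1,2\}$, put $u_j=(1/2+\xi/j)^{-1/2}$. Define an even $C^1$ function by
$$\Psi_j(u)=1-\frac{u^2}2\quad(0\le u\le u_j),\qquad\Psi_j(u_j+v)=\frac{u_j^2}{j}\,Y\Big(\frac{jv}{u_j}\Big)\quad(v\ge0).$$
Direct integration gives $\|\Psi_j\|_2^2=2\Phi(\xi/j)$.

Let $P_j(v)=\int_v^\infty(u-v)\Psi_j(u)\,du$. Then $P_j(u_j)=0$, $P_j'(u_j)<0$, and $P_j''>0$ on $[0,u_j]$. So $P_j>0$ on $[0,u_j)$. Beyond $u_j$, we have $\Psi_j''=-j\operatorname{sign}P_j$.

Let $F,G$ be even, with $|F''|,|G''|\le1$, $F\ge0$ and $G(0)=-1$. Taylor's formula at $0$ gives
$$\int_0^\infty\Psi_jG=-\int_0^\infty\Psi_j+\int_0^\infty P_jG''\le-\int_0^\infty\Psi_j+\int_0^\infty|P_j|.\tag{17}$$
Taylor's formula at $u_j$ gives
$$\int_0^\infty\Psi_jF=\int_0^{u_j}\Psi_jF+F(u_j)\int_{u_j}^\infty\Psi_j+\int_{u_j}^\infty P_jF''\ge-\int_{u_j}^\infty|P_j|.\tag{18}$$

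For $j=1$, equality holds in (17) at $G=-\Psi_1$. By the Cauchy–Schwarz inequality, every admissible $G$ therefore has $\|G\|_2\ge\|\Psi_1\|_2$. Symmetrization and dilation give $\omega_\infty=\|\Psi_1\|_2^{-4/5}$, a value known from [16].

For $j=2$, let $F$ vanish on $[0,u_2]$ and satisfy $F''=\Psi_2''/2$ beyond. The alternating intervals have decreasing lengths, so $F'\ge0$ on $[0,\infty)$, and hence $F\ge0$. Put $G=F-\Psi_2$. Then $G(0)=-1$ and $G''=\operatorname{sign}P_2$ on $[0,\infty)$. This pair is admissible and gives equality in both (17) and (18).

Every admissible pair therefore satisfies $\int\Psi_2(F-G)\ge\|\Psi_2\|_2^2$, so $\|F-G\|_2\ge\|\Psi_2\|_2$. Thus $\omega=\|\Psi_2\|_2^{-4/5}$, and $\lambda=(\omega/\omega_\infty)^5$ has the stated value. ∎
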